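# Speed Limits for Aerial Manipulator Alignment via Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article establishes how quickly an aerial manipulator can be aligned with a surface by the planner-free Control Barrier Function (CBF) controller of Chaikalis et al. The setting is their kinematic model, with the quadratic alignment error and the unrestricted normal velocity of their experiments. Two lower bounds are proved, each with a matching construction. First, let the controller weights be constant and let the tool start within a fixed distance of the surface. For nondecreasing $\Phi$, some saturating barrier covers a lateral distance $R$ in time $O(\Phi(R))$ if and only if $\int^\infty R\,dR/\Phi(R)<\infty$. The time is thus always superquadratic, and at least cubic for the published tuning, whereas a planner needs linear time. Second, on a one-joint arm with suitable velocity limits, all diagonal weights, even time-varying ones, lose a factor arbitrarily close to four against a time-optimal planner. For any arm with symmetric velocity limits, explicit configuration-dependent weights attain this factor near a regular aligned posture, in the limit of high gain and small tolerance. The same weights make the long-range time linear.

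## I. Introduction

Contact inspection with an Unmanned Aerial Manipulator (UAM) requires the tool to reach a surface at a given point and with a given orientation. Flight time is scarce, so the duration of this maneuver matters along with its safety.

Chaikalis, Gonçalves, Evangeliou, Tzes and Khorrami [1] showed that the maneuver can be made safe without a planner. Their controller solves a Quadratic Program (QP) whose objective only asks the tool to approach the surface and press on it. A CBF constraint [2] keeps the tool at a distance that grows with its misalignment. The robot therefore aligns itself because it cannot otherwise advance. The analysis in [1] shows that the force error and the alignment error do not increase inside the safe set, but gives no bound on the duration.

This work measures the time lost by dispensing with the planner, and identifies two causes. Far from the target, lateral motion is driven only by descent towards the surface, and little descent is available. Close to the target, an actuator can move only in the direction in which it would reduce the error by itself. Actuators that a planner would move together can then be forced to move one after another.

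## II. Related Work and Contribution

The best-studied limitation of CBF-based QPs is the appearance of undesired equilibria [3]–[5]. For the present controller these are characterized in [1, Prop. 9]. The lower bounds below also apply to trajectories that reach the surface. Positive results on convergence speed include sufficient conditions for exponential stability [6] and constraints designed for finite-time convergence [7]. To the author's knowledge, no earlier work compares the controller of [1] with the minimum time, uniformly over its tunings.

The closest mathematical results concern gradient flows. Normalized and signed flows have settling-time bounds that depend on the conditioning of the objective [8], [9]. Gupta, Balakrishnan and Ramdas [10] showed that, for a quadratic in $d$ dimensions, the worst ratio of the Euclidean length of the gradient path to the distance from the minimizer is of order $\sqrt d$. For $N$ equally weighted actuators with equal speed limits, this gives a time ratio of at most $\sqrt{dN}$. Here the dependence on $N$ is removed by combining their estimate with Lewis weights [11], [12]. Separation of scales, which underlies lower bounds such as theirs, is also used here, but the example must defeat every time-varying diagonal scaling. The long-range bounds start from the standard energy estimate for gradient flows [13].

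The contributions, all within the model of Section IV, are:

- A quadratic lower bound on the time to contact from a given height, valid for constant weights and any barrier. For saturating barriers it is refined into an exact test for the achievable long-range times.
- A lower bound of four on the worst-case ratio to the minimum time, valid for every schedule of gains and diagonal weights.
- Two matching upper bounds near regular postures, independent of the number of joints. One is a static high-gain feedback for symmetric velocity limits. The other is a four-stage motion for arbitrary limits and tolerances.

Sections III and IV fix the notation and the problem. Section V introduces the new weights, Section VI states the bounds, and Section VII evaluates the published tuning. Section VIII concludes. Propositions are proved in Appendix A and lemmas in Appendix B.

## III. Mathematical Notation

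The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Vector inequalities hold entry by entry, and $\mathbf 1$ is the vector of ones. The point of an interval $\mathbb U$ nearest to $a$ is $\operatorname{clip}_{\mathbb U}(a)$. As in [1], a function is *$\kappa$-like* if it is continuous, nondecreasing and zero exactly at zero. The letters $c$ and $C$ denote positive constants that may change between formulas. Motions are absolutely continuous, and relations between derivatives hold almost everywhere.

## IV. Problem Statement & Assumptions

Coordinates are taken in the frame of the surface, with the origin at the target. The vehicle has position $(x,y,z)$ and yaw $\psi$. The arm has joint vector $q_m$, confined to a compact box. The tool has position $(X,Y,Z)$ and unit direction $\check z$, and it stays within a distance $\ell$ of the vehicle's center. Let
$$\xi=(x,y,\psi,q_m)\in\mathbb R^N,\qquad \partial_i=\partial/\partial\xi_i,\qquad r=\sqrt{X^2+Y^2}.$$

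**Definition 1.** For $c_P,c_O>0$ and $Z_d^*<0$, the *alignment error* and the *barrier* are
$$A(\xi)=c_Pr^2+c_O(1+\check z_3),\qquad B=Z-Z_d^*-\kappa_A(A).$$
Here $\kappa_A$ is $C^1$, $\kappa_A(0)=0$, $\kappa_A'>0$ and $\sup\kappa_A>-Z_d^*$. The *tolerance* is $\alpha=\kappa_A^{-1}(-Z_d^*)$. □

Contact ($Z=0$) with $B\ge0$ requires $A\le\alpha$. Unless $\check z_3=1$, one has $A=\frac12\|e\|^2$ for the smooth error vector
$$e=\Big(\sqrt{2c_P}\,X,\ \sqrt{2c_P}\,Y,\ \sqrt{\tfrac{2c_O}{1-\check z_3}}\,\check z_1,\ \sqrt{\tfrac{2c_O}{1-\check z_3}}\,\check z_2\Big)\in\mathbb R^4 .$$
Its Jacobian with respect to $\xi$ is denoted by $J$.

**Assumption 1.** Velocities are commanded directly, and roll and pitch are constant. The velocity limits are $\underline u_i\le\dot\xi_i\le\overline u_i$, with $\underline u_i<0<\overline u_i$. There is no limit on $\dot z$, as in Proposition 8 and the experiments of [1]. □

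**Assumption 2.** The measured force is zero for $Z\ge0$. The force feedback term of [1] then reduces to $f(Z)=\kappa_F(Z,-F_d)$, which is assumed continuous and positive. □

Let $\mathbb U_i=[\underline u_i,\overline u_i]$ for $x$, $y$ and $\psi$. For a joint with range $[\underline q_i,\overline q_i]$, this interval is intersected with $K_L[\underline q_i-\xi_i,\ \overline q_i-\xi_i]$, where $K_L>0$. This keeps the joint in its range, and $0\in\mathbb U_i$ there. Since $\partial Z/\partial z=1$, the pair $(\dot Z,\dot\xi)$ can serve as the input.

**Definition 2.** Given *weights* $\epsilon_i>0$ and a $\kappa$-like function $\kappa_B$, the controller of [1] before contact is
$$\begin{aligned}\min_{\dot Z,\dot\xi}\quad&(\dot Z+f(Z))^2+\sum_i\epsilon_i\dot\xi_i^2\\ \text{such that}\quad&\dot Z-\kappa_A'(A)\nabla A^\top\dot\xi\ge-\kappa_B(B),\qquad \dot\xi_i\in\mathbb U_i.\quad\square\end{aligned}\tag{1}$$

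A *safe start* $(Z_0,\xi_0)$ has $Z_0>0$, $B\ge0$ and all joints in range. Its lateral distance $r$ is denoted by $R$. Statements about the closed loop hold for each of its solutions.

**Definition 3.** Let $r_0=\sqrt{2c_O/c_P}$.

- The *contact time* $T$ is the first time at which $Z=0$.
- The *transit time* $T_{\rm tr}\le T$ is the first time at which $r\le r_0$ or $Z=0$.
- For $a\ge0$, the *minimum time* $T_a^*$ is the least time in which $\xi$ can reach $\{A\le a\}$ within the velocity and joint limits.

A time is infinite if its event never occurs. □

Since $\dot z$ is free, $T_\alpha^*$ is the infimum of the contact times of all safe motions. If exact alignment is attainable, then $T_\alpha^*\le T_0^*\le C(R+1)$, and $T_\alpha^*\to T_0^*$ as $\alpha\to0$ by compactness. Long-range upper bounds will be stated for $T_{\rm tr}$, because a spurious equilibrium near the target can prevent contact. In [1], $r_0\approx1.1$ m.

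**Definition 4.** A posture $\xi^\circ$ is *regular* if $A(\xi^\circ)=0$, no joint is at a limit, and $J(\xi^\circ)$ has rank four. □

## V. Controller Synthesis

### A. The closed loop

**Lemma 1.** From a safe start and until contact, $B\ge0$ and there is a multiplier $\lambda\in[0,f(Z)]$ such that
$$\dot Z=\lambda-f(Z),\qquad \dot\xi_i=\operatorname{clip}_{\mathbb U_i}\!\Big(-\frac{\lambda\kappa_A'(A)\,\partial_iA}{\epsilon_i}\Big),\qquad \dot B=-\min\{f(Z),\kappa_B(B)\}.\tag{2}$$
This remains true if the weights and gains depend on configuration and time. The feedback is continuous whenever they are. □

**Definition 5.** A motion within the velocity and joint limits is *sign-consistent* if $\dot\xi_i\,\partial_iA\le0$ for every $i$. □

By (2), every tuning produces a sign-consistent motion. This is stronger than the property $\dot A\le0$ of [1, Prop. 8].

### B. The choice of weights

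**Lemma 2** (Lewis [11])**.** Let $g_1,\dots,g_N$ span $\mathbb R^d$ and let $\eta>0$. There are $w_i>0$ such that, with $S=\sum_ig_ig_i^\top/w_i$,
$$\sum_iw_i\le d+\eta,\qquad g_i^\top S^{-1}g_i\le w_i^2\quad\text{for all } i.\quad\square$$

**Definition 6.** Suppose $\underline u=-\overline u$. Fix a regular posture $\xi^\circ$, a number $\eta>0$ and a gain $k\ge1$. Let $w$ be given by Lemma 2 for $g_i=\overline u_i\,\partial_ie(\xi^\circ)$. The *normalized controller* is (1) with $f\equiv k$, $\kappa_B(B)=kB$ and
$$\epsilon_i=(kM+1)\,\kappa_A'(A)\,\frac{w_i}{\overline u_i^2},\qquad M=\max_j\frac{\overline u_j|\partial_jA|}{w_j}.\quad\square$$

The vector $w$ is computed once and does not depend on the start. The argument of the clipping operation in (2) becomes
$$-\frac\lambda k\cdot\frac{\overline u_i^2\,\partial_iA}{w_i\,(M+1/k)},\tag{3}$$
whose magnitude is below $\overline u_i$. The command is thus scaled as a whole to fit the velocity limits.

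## VI. Controller Analysis

### A. Long approaches

The first bound does not depend on the form of the barrier.

**Proposition 1.** Let the weights be constant. Replace the constraints of (1) by any closed convex set that contains zero and may depend on configuration and time. If contact occurs, then
$$T\ \ge\ \frac{Z_0^2+\sum_i\epsilon_i\big(\xi_i(T)-\xi_i(0)\big)^2}{\int_0^{Z_0}f(Z)\,dZ}.\quad\square$$

From a given height, reaching a target at lateral distance $R$ therefore takes at least order $R^2$ time. The proof uses the feasibility of standing still, which is also the source of Lyapunov stability in [1, Prop. 7]. No redesign of the constraints that keeps this property avoids the bound.

The barrier recommended in [1] levels off for large errors. Fix a height $H>0$, and call $\kappa_A$ *saturating* if $\sup\kappa_A\le H-Z_d^*$. This says that every alignment is safe at height $H$.

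**Proposition 2.** Fix any UAM, constant weights, $f$, $\kappa_B$, $Z_d^*$ and $H$. Consider safe starts with $Z_0\le H$. For nondecreasing $\Phi:[0,\infty)\to(0,\infty)$, the following are equivalent:

- (a) $\displaystyle\int_0^\infty \frac{R\,dR}{\Phi(R)}<\infty$.
- (b) For some saturating $\kappa_A$ and some $C$, every start satisfies $T_{\rm tr}\le C\Phi(R)$.
- (c) For some saturating $\kappa_A$ and some $C$, at every sufficiently large $R$ at least one start satisfies $T_{\rm tr}\le C\Phi(R)$.

Moreover, for every saturating $\kappa_A$, $T_{\rm tr}/R^2\to\infty$ uniformly as $R\to\infty$. □

For example, $R^2\log^2R$ is achievable and $R^2\log R$ is not. Configuration-dependent weights remove the obstruction without changing the safe set.

**Proposition 3.** Under the normalized controller, every safe start satisfies $T_{\rm tr}\le CR+Z_0/k$. The constant $C$ is independent of $k$ and $\kappa_A$. □

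### B. Short approaches

The next obstruction persists however the weights are varied.

**Proposition 4.** For any $c_P,c_O>0$, there is a UAM with one revolute joint, facing a vertical wall, and a regular posture with the following property. For every $\eta>0$ there are symmetric velocity limits, and starts arbitrarily close to that posture, from which every sign-consistent motion needs time at least
$$(4-\eta)\,T_0^*$$
to reach $\{A\le\alpha\}$, for all sufficiently small $\alpha$. In particular, $T\ge(4-\eta)T_0^*$ for every schedule of weights and gains in (1). □

In the example, the vehicle's height, the arm joint, the yaw and the sideways position must be corrected essentially in that order. Each correction takes almost as long as a planner needs for all four.

One might expect longer arms to admit longer chains of such dependencies. Near a regular posture they do not.

**Proposition 5.** Consider any UAM with symmetric velocity limits, under the normalized controller for $\xi^\circ$ and $\eta$. Let $K_L$ be large enough that $\mathbb U_i=[-\overline u_i,\overline u_i]$ near $\xi^\circ$. There is a neighborhood of $\xi^\circ$ such that every safe start with $\xi_0$ in it satisfies
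$$T\le(4+\eta)\,T_0^*+O(1/k).$$
The constant in $O(1/k)$ may depend on the start and the barrier. □

Proposition 5 assumes symmetric limits and compares with exact alignment. Neither restriction is needed for the existence of a sign-consistent motion with the same ratio. The reason is the following property of least-squares problems.

**Lemma 3.** Let $G\in\mathbb R^{d\times N}$ have columns $g_i$, and let $\delta\ge0$ be a vector in $\mathbb R^N$. There is a path $\bar\zeta:[0,d]\to\mathbb R^N$, affine on each interval $[j-1,j]$, such that:

- $\bar\zeta(0)=\delta$ and $G\bar\zeta(d)=0$;
- every coordinate is nonnegative and nonincreasing;
- $g_i^\top G\bar\zeta(t)\ge0$ whenever coordinate $i$ is moving. □

In words, $d$ straight sign-consistent moves remove a $d$-dimensional linear error, for any number of actuators. No actuator reverses or travels farther than it would on the direct path.

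**Proposition 6.** Let $\xi^\circ$ be a regular posture of any UAM, with possibly asymmetric velocity limits. There are $C,s_0>0$ such that, whenever $s=\|\xi_0-\xi^\circ\|_\infty\le s_0$ and $0<\alpha<A(\xi_0)$, some sign-consistent motion from $\xi_0$ reaches $\{A\le\alpha\}$ in time at most
$$(4+C\sqrt s)\,T_\alpha^*.\quad\square$$

By Propositions 4 and 6, the worst-case cost of sign-consistency near regular postures is exactly four, the dimension of the alignment task.

## VII. Results for the Published Tuning

The experiments of [1] with $F_d=-3$ N use, in meters and seconds,
$$c_P=6.5,\quad c_O=4,\quad \epsilon_1=\epsilon_2=0.04,\quad Z_d^*=-0.001,$$
$$\kappa_A(A)=\frac{2.08A}{(\sqrt A+0.29)^2},\qquad f(Z)=\sqrt3\,(0.12Z+0.02).$$
This barrier is saturating for $H=2.1$.

**Proposition 7.** With these values, for any arm and any $\kappa_B$, every safe start with $Z_0\le2.1$ and $R\ge2\ell+1$ satisfies
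$$T\ge(R-2\ell)^3/17.\quad\square$$

For $\ell\le1$ m and a target 50 m along the wall, contact takes at least 108 minutes. At the lateral speed limit of 0.1 m/s used in [1], the same distance can be flown in under 9 minutes. Over a few meters the bound is small, so it is consistent with the reported experiments.

## VIII. Conclusion

Two speed limits were established for distance-alignment barrier control in the kinematic model. Constant weights and a saturating barrier force superquadratic transit times, and normalizing the weights makes them linear. Diagonal weights force a worst-case factor of four near regular postures, which the normalized controller attains at high gain under symmetric limits. The example for this factor uses widely separated velocity limits, so a particular platform may do better. Non-diagonal weights and the attitude dynamics of the vehicle are not covered.

## Appendix A - Proofs of Propositions

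The following facts are used for Propositions 2 and 3. Put
$$\varrho=\sqrt{A/c_P},\qquad h(\varrho)=\kappa_A(c_P\varrho^2).$$
Then $\varrho$ is nonincreasing and $r^2\le\varrho^2\le r^2+r_0^2$. While $r\ge r_0$, the larger of $|X|$ and $|Y|$ is at least $\varrho/2$. For the corresponding index $j\in\{1,2\}$, sign-consistency gives
$$|\partial_jA|\ge c_P\varrho,\qquad -\dot\varrho\ge\frac{|\partial_jA|\,|\dot\xi_j|}{2c_P\varrho}\ge\frac{|\dot\xi_j|}2.\tag{4}$$
Also, $Z$ is nonincreasing, and integrating the first equation of (2) gives
$$\int_0^t\lambda\ \ge\ t\min_{[0,Z_0]}f-Z_0\qquad(t\le T).\tag{5}$$

**Proof of Proposition 1:** If $(\dot Z,\dot\xi)$ is the minimizer, then $\theta(\dot Z,\dot\xi)$ is feasible for $\theta\in[0,1]$. The derivative of the objective at $\theta=1$ is therefore nonpositive:
$$\dot Z^2+\sum_i\epsilon_i\dot\xi_i^2\le-f(Z)\dot Z.$$
The right side integrates over $[0,T]$ to $\int_0^{Z_0}f$. By the Cauchy–Schwarz inequality, the integral of the left side is at least $\big(Z_0^2+\sum_i\epsilon_i(\xi_i(T)-\xi_i(0))^2\big)/T$. □

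**Proof of Proposition 2:** Let $\bar f=\max_{[0,H]}f$. Clearly (b) implies (c).

*(c) implies (a).* Clipping preserves signs and does not increase magnitudes. Hence (2) gives $\epsilon_i\dot\xi_i^2\le-\lambda\kappa_A'\,\partial_iA\,\dot\xi_i$, and so
$$\sum_i\epsilon_i\dot\xi_i^2\le-\bar f\,\frac{d}{dt}h(\varrho).\tag{6}$$
Take $R>R_1=\max\{8\ell,\,2r_0,\,2\sqrt{\alpha/c_P}\}$ and suppose $T_{\rm tr}<\infty$. Then $r=R/2$ at some time $t_1\le T_{\rm tr}$. By that time the vehicle has moved laterally by at least $R/2-2\ell\ge R/4$. Moreover, $\varrho(0)\le2R$ and $\varrho(t_1)\ge R/2$. Integrating (6) and applying the Cauchy–Schwarz inequality yields
$$\frac{R^2}{T_{\rm tr}}\le\frac{16\bar f}{\min\{\epsilon_1,\epsilon_2\}}\big(h(2R)-h(R/2)\big).\tag{7}$$
Since $h$ is bounded and increasing, the right side tends to zero. This proves the last assertion of the proposition. For any $R_2>R_1$, a change of variables gives
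$$\int_{R_1}^{R_2}\frac{h(2R)-h(R/2)}R\,dR\le\int_{R_2/2}^{2R_2}\frac{h(u)}u\,du\le\ln4\,\sup h.$$
Dividing (7) by $R$ and using (c) now gives (a).

*(a) implies (b).* Let $\gamma(\varrho)=\int_{\varrho/4}^\infty du/\Phi(u)$. This function is continuous, positive and decreasing, and
$$\int_0^\infty\gamma=4\int_0^\infty\frac{u\,du}{\Phi(u)}<\infty,\qquad \gamma(2R)\ge\frac{R}{2\Phi(R)}.$$
Define $h(0)=0$ and $h'(\varrho)=\beta\min\{\varrho/r_0,1\}\gamma(\varrho)$, with $\beta$ chosen so that $\sup h=H-Z_d^*$. The resulting $\kappa_A$ is saturating. Its derivative $h'(\varrho)/(2c_P\varrho)$ is continuous and positive, including at zero.

If $R\le r_0$, then $T_{\rm tr}=0$. Otherwise $r_0\le\varrho\le2R$ during transit. By (2) and (4),
$$|\dot\xi_j|\ge\min\Big\{|\underline u_j|,\ \overline u_j,\ \frac{\lambda h'(\varrho)}{2\epsilon_j}\Big\}\ge c\lambda h'(\varrho),$$
where the last step uses the boundedness of $\lambda h'$. Thus $-\dot\varrho\ge c\lambda R/\Phi(R)$. As $\varrho$ can decrease by at most $2R$, it follows that $\int_0^t\lambda\le C\Phi(R)$ for $t<T_{\rm tr}$. Now (5) and $\Phi\ge\Phi(0)>0$ give (b). □

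**Proof of Proposition 3:** Assume $R>r_0$. The derivatives of the forward kinematics are bounded, so $M+1/k\le C\varrho$ during transit. By (3), the $x$ and $y$ commands are not clipped. Then (3) and (4) give $-\dot\varrho\ge c\lambda/k$. Hence $\int_0^t\lambda/k\le CR$ for $t<T_{\rm tr}$, and (5) with $f\equiv k$ completes the proof. □

**Proof of Proposition 4:**

*The robot.* At $\xi^\circ$, let the yaw axis have direction $(0,1,0)$ and let $\check z=(0,0,-1)$. Place the tool tip at the target, at offset $(0,0,-L)$ from the vehicle's center, with $L>0$. The joint axis has direction $(1,-1,1)/\sqrt3$ and passes through the point at offset $(L,0,0)$ from the tip. The joint is in the interior of its range.

For this proof, order the coordinates as $(y,q_m,\psi,x)$. The corresponding derivatives of $(X,Y,\check z_1,\check z_2)$ are
$$(0,1,0,0),\qquad \tfrac1{\sqrt3}(0,-L,1,1),\qquad(-L,0,-1,0),\qquad(1,0,0,0).$$
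They are independent, so $\xi^\circ$ is regular. The Hessian $Q=J^\top J$ of $A$ at $\xi^\circ$ is positive definite and tridiagonal, with
$$Q_{12}=-2c_PL/\sqrt3,\qquad Q_{23}=-c_O/\sqrt3,\qquad Q_{34}=-2c_PL.$$
A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14, Ch. 6]. Hence $v=Q^{-1}\mathbf 1>0$.

*The limits and the start.* Assume $\eta<4$ and put
$$\theta=\eta/4,\qquad b=\min_{j\le3}\frac{|Q_{j+1,j}|}{Q_{j+1,j+1}},\qquad \overline u_j=-\underline u_j=(b\theta)^{j-1}.$$
Start at $\xi_0=\xi^\circ+s\overline u$ with $s$ small. Then $T_0^*\le s$.

Take any sign-consistent motion, extended by rest if necessary. With $\nu=\theta\overline u_4/(2v_4)$, define
$$\zeta(t)=\frac{\xi(st)-\xi^\circ}s+\nu v,\qquad 0\le t\le4.$$
Then $\zeta(0)\ge\overline u$ and $|\dot\zeta_j|\le\overline u_j$. On this interval $\xi-\xi^\circ=O(s)$, uniformly over motions, so $\nabla A/s=Q\zeta-\nu\mathbf 1+O(s)$. For small $s$ this gives $\nabla A/s\le Q\zeta$, and therefore
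$$(Q\zeta)_j<0\ \Longrightarrow\ \dot\zeta_j\ge0.\tag{8}$$

*The vector $\zeta$ stays nonnegative.* Let $m=\min_j\zeta_j/v_j$, and let $j$ attain the minimum. The vector $\zeta-mv$ is nonnegative and its $j$th entry is zero. Thus $(Q\zeta)_j\le m(Qv)_j=m$. By (8), $\dot m\ge0$ almost everywhere on $\{m<0\}$. Since $m(0)>0$, it follows that $m\ge0$ throughout.

*The coordinates wait for each other.* Nonnegativity implies
$$(Q\zeta)_{j+1}\le Q_{j+1,j+1}\,(\zeta_{j+1}-b\zeta_j).\tag{9}$$
It is claimed that $\zeta_j\ge\theta\overline u_j$ on $[0,j(1-\theta)]$. For $j=1$ this follows from the speed limit. Suppose it holds for $j$. On that interval, (8) and (9) prevent $\zeta_{j+1}$ from decreasing while it is below $b\theta\overline u_j=\overline u_{j+1}$. So $\zeta_{j+1}\ge\overline u_{j+1}$ there. The speed limit then keeps $\zeta_{j+1}\ge\theta\overline u_{j+1}$ for a further time $1-\theta$, proving the claim.

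For $j=4$, the claim gives $\xi_4-\xi_4^\circ\ge s\theta\overline u_4/2$ up to the real time $(4-\eta)s$. Since $Q$ is positive definite, $A\ge cs^2$ until then, for small $s$. Any $\alpha<cs^2$ completes the proof. □

**Proof of Proposition 5:** Rescale the coordinates so that $\overline u=\mathbf 1$. Put $W=\operatorname{diag}(w)$, $G=J(\xi^\circ)$, $S=GW^{-1}G^\top$, $e_0=e(\xi_0)$ and $s=\|\xi_0-\xi^\circ\|_\infty$. Consider the flow
$$\frac{d\xi}{d\sigma}=-W^{-1}\nabla A,\qquad \xi(0)=\xi_0.\tag{10}$$
Its length in the maximum norm is $\Lambda=\int_0^\infty M\,d\sigma$.

*Linearization.* Along (10), $de/d\sigma=-JW^{-1}J^\top e$, and this matrix is uniformly positive definite near $\xi^\circ$. There $\|e\|\le\exp(-c\sigma)\|e_0\|$ and $\|d\xi/d\sigma\|\le C\|e\|$. For small $s$ the flow therefore stays within $O(s)$ of $\xi^\circ$, so $J=G+O(s)$ along it. With $\bar e=\exp(-\sigma S)e_0$, variation of constants gives $\|e-\bar e\|\le Cs\sigma\exp(-c\sigma)\|e_0\|$. Hence
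$$\Lambda=\int_0^\infty\max_i\frac{|g_i^\top\bar e|}{w_i}\,d\sigma+O(s\|e_0\|).$$

*The length.* Let $S$ have eigenvalues $\mu_1,\dots,\mu_4$, and let $a_j$ be the coordinates of $e_0$ in an orthonormal eigenbasis. The Cauchy–Schwarz inequality and Lemma 2 give
$$\frac{|g_i^\top\bar e|}{w_i}\le\sqrt{\bar e^\top S\bar e}\le\sum_j|a_j|\sqrt{\mu_j}\exp(-\mu_j\sigma).$$
The integral of the right side is $\sum_j|a_j|/\sqrt{\mu_j}\le2\|S^{-1/2}e_0\|$.

Let $\xi_0-\delta$ be an aligned configuration with $\|\delta\|_\infty=T_0^*\le s$. Then $e_0=G\delta+O(sT_0^*)$. The matrix $S^{-1/2}GW^{-1/2}$ has orthonormal rows, so
$$\|S^{-1/2}G\delta\|\le\|W^{1/2}\delta\|\le\sqrt{4+\eta}\;T_0^*.$$
Thus $\Lambda\le(2\sqrt{4+\eta}+O(s))T_0^*\le(4+\eta)T_0^*$ for small $s$.

*The contact time.* By (3), the closed loop follows (10) with $(M+1/k)\dot\sigma=\lambda/k$. Choose $\sigma_1$ such that $A\le\alpha/2$ at $\sigma_1$ along (10). As long as $\sigma\le\sigma_1$ and contact has not occurred, (5) gives
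$$t-Z_0/k\le\int_0^t\lambda/k\le\Lambda+\sigma_1/k.$$
So, unless contact occurs earlier, $A\le\alpha/2$ from time $\Lambda+O(1/k)$ on. Since $\dot B=-k\min\{1,B\}$, also $B\le\kappa_A(\alpha)-\kappa_A(\alpha/2)$ from time $O(1/k)$ on. Together these give $Z=B+\kappa_A(A)-\kappa_A(\alpha)\le0$. □

**Proof of Proposition 6:** Put $\tau=T_\alpha^*$, so that $0<\tau\le Cs$. For small $s$, the set reachable in time $\tau$ is the box $\xi_0+\tau\prod_i[\underline u_i,\overline u_i]$. Let $\xi^*$ minimize $A$ on it. Then $A(\xi^*)\le\alpha$.

Reverse coordinates as needed so that $\delta=\xi_0-\xi^*\ge0$. Put $G=J(\xi^*)$ and $p=\nabla A(\xi^*)=G^\top e(\xi^*)$. The Hessian of $A$ on the box is $G^\top G+O(s)$. For $0\le\zeta\le\delta$, it follows that
$$\begin{aligned}\nabla A(\xi^*+\zeta)&=p+G^\top G\zeta+O(s\tau),\\ A(\xi^*+\zeta)&=A(\xi^*)+p^\top\zeta+\tfrac12\|G\zeta\|^2+O(s\tau^2).\end{aligned}\tag{11}$$

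Take $\bar\zeta$ from Lemma 3 with $d=4$. Define the motion $\xi(\tau t)=\xi^*+\zeta(t)$, $0\le t\le4$, by
$$\zeta(0)=\delta,\qquad \dot\zeta_i=\dot{\bar\zeta}_i\,\operatorname{clip}_{[0,1]}\!\Big(\frac{\partial_iA(\xi^*+\zeta)}{s\tau}\Big).$$
Then $\bar\zeta\le\zeta\le\delta$ and $-\delta_i\le\dot\zeta_i\le0$, so the limits are respected. A coordinate decreases only when $\partial_iA>0$, so the motion is sign-consistent.

The lag $D=\zeta-\bar\zeta$ satisfies $0\le\dot D_i\le\delta_i=O(\tau)$. If $\dot D_i>0$, then $\partial_iA<s\tau$ and $g_i^\top G\bar\zeta\ge0$. In that case (11) gives $p_i+g_i^\top GD\le Cs\tau$. Consequently,
$$\frac d{dt}\Big(p^\top D+\tfrac12\|GD\|^2\Big)=\sum_i(p_i+g_i^\top GD)\dot D_i\le Cs\tau^2.$$
At $t=4$ one has $G\bar\zeta=0$, and hence $p^\top\bar\zeta=0$. Thus $G\zeta=GD$ and $p^\top\zeta=p^\top D$ at that time, and (11) gives $A\le\alpha+Cs\tau^2$.

If $A$ still exceeds $\alpha$, continue along $-\nabla A/\|\nabla A\|$ at a fixed admissible speed. This is sign-consistent. Regularity gives $\|\nabla A\|\ge c\sqrt A$, so $\sqrt A$ decreases at a rate bounded away from zero. The additional time is at most a constant times $\sqrt{\alpha+Cs\tau^2}-\sqrt\alpha$, which is $O(\sqrt s\,\tau)$. □

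**Proof of Proposition 7:** Here $\lambda\le f(2.1)<0.472$ and
$$\kappa_A'(A)=\frac{0.6032}{(\sqrt A+0.29)^3}\le\frac{0.6032}{(6.5r^2)^{3/2}}.$$
The gradient of $A$ in $(x,y)$ has norm $13r$, so (2) gives $\|(\dot x,\dot y)\|\le5.6/r^2$.

Let $\Delta=\|(x,y)\|-\ell$. Then $\Delta\le r$, so $\frac d{dt}\Delta^3\ge-16.8$ while $\Delta>0$. Initially $\Delta\ge R-2\ell\ge1$. At contact $\Delta\le r<0.003$, because $\kappa_A(6.5\cdot0.003^2)>0.001$. Hence $16.8\,T\ge(R-2\ell)^3-0.003^3$, which implies the claim. □

## Appendix B - Proofs of Lemmas

**Proof of Lemma 1:** The QP is strictly convex, and it is feasible because $\dot Z$ is free. Its barrier constraint forces $\dot B>0$ whenever $B<0$, so $B$ stays nonnegative.

Give that constraint the multiplier $2\lambda\ge0$. Minimizing the Lagrangian separately over $\dot Z\in\mathbb R$ and $\dot\xi_i\in\mathbb U_i$ yields the first two equations of (2). Since $0\in\mathbb U_i$, they imply $\dot A\le0$ and $\dot B=\lambda-f+\kappa_A'|\dot A|$. Feasibility and complementarity then reduce to
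$$\lambda+\kappa_A'|\dot A|=\max\{0,\ f-\kappa_B(B)\}.$$
This gives $\lambda\le f$ and the third equation of (2). The left side is continuous, vanishes at $\lambda=0$, and increases in $\lambda$ with slope at least one. Its root therefore depends continuously on the data. The computation is pointwise in configuration and time. □

**Proof of Lemma 2:** Give the zero vectors positive weights of total at most $\eta$, and discard them. For the others, minimize $\log\det S+\sum_iw_i$ over $w>0$.

Each $g_i$ belongs to a basis $\{g_j\}_{j\in I}$. By the Cauchy–Binet formula, the objective is at least a constant plus $\sum_{j\in I}(w_j-\log w_j)$. It thus tends to infinity when any $w_i$ tends to $0$ or $\infty$, and a minimizer exists. Stationarity reads $g_i^\top S^{-1}g_i=w_i^2$. It follows that $\sum_iw_i=\operatorname{tr}(S^{-1}S)=d$. □

**Proof of Lemma 3:** The proof is by induction on $d$, the case $d=0$ being trivial.

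Among the vectors $\omega$ with $0\le\omega\le\delta$ and $G\omega=0$, choose one maximizing $\mathbf 1^\top\omega$. Let $I=\{i:\omega_i<\delta_i\}$. If $I$ is empty, the constant path suffices.

Otherwise, by maximality, zero is not in the convex hull of $\{g_i\}_{i\in I}$. Hence there is a unit vector $n$ with $n^\top g_i>0$ for all $i\in I$. Let $g_i'$ be the projection of $g_i$ onto the $(d-1)$-dimensional space $n^\perp$, and let $G'$ have these columns.

The induction hypothesis for $G'$ and $\delta-\omega$ gives a path $\zeta'$ on $[0,d-1]$. Its coordinates outside $I$ are zero. Extend it by
$$\zeta'(t)=(d-t)\,\zeta'(d-1),\qquad d-1\le t\le d,$$
and put $\bar\zeta=\omega+\zeta'$. The first two properties are immediate.

A moving coordinate $i$ belongs to $I$, and
$$g_i^\top G\bar\zeta=g_i'^\top G'\zeta'+(n^\top g_i)\sum_{j\in I}(n^\top g_j)\,\zeta_j'.$$
The first term is nonnegative on $[0,d-1]$ by induction. It vanishes on $[d-1,d]$, where $G'\zeta'=0$. The second term is always nonnegative. □
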